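# One-Bit Langevin Sampling: Optimal Precision via Stochastic Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The lattice random walk is a Langevin sampler that changes every coordinate by $+\eta$ or $-\eta$ at each step. It needs no Gaussian noise, and its iterates stay on a fixed grid. Its known guarantees are weak-error and asymptotic results, while the known Wasserstein bound for Langevin dynamics with low-precision accumulators has a floor of order $\sqrt\eta$. We prove that, for an $L$-smooth potential on $\mathbb R^d$ with log-Sobolev constant $\alpha$, the walk reaches KL divergence $\mathcal O(\eta^2L^2d/\alpha)$ and Wasserstein distance $\mathcal O(\kappa\eta\sqrt d)$, where $\kappa=L/\alpha$. Both bounds are optimal up to universal constants among **all** samplers that access the potential through gradients on the same grid. KL error $\epsilon$ is reached in $\tilde{\mathcal O}(\kappa^2d/\epsilon)$ steps. This matches the standard guarantee for the full-precision unadjusted Langevin algorithm, and it is tight for the walk. The analysis covers stochastic gradients with a finite fourth moment and batch size one. It also yields a variance-reduced sampler for finite sums, and a distributed sampler whose nodes upload only $d$ bits per round in total.

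## 1 Introduction

We consider the problem of sampling from

$$\mu(x)=Z^{-1}e^{-f(x)},\qquad x\in\mathbb R^d, \tag{1}$$

where $f$ is smooth, possibly non-convex, and accessible through exact or stochastic gradients.

The standard method is the unadjusted Langevin algorithm, $x_{t+1}=x_t-\frac{\eta^2}{2}\nabla f(x_t)+\eta\,\mathcal N(0,I)$. Under a log-Sobolev inequality (LSI), it attains KL error $\epsilon$ in $\tilde{\mathcal O}(\kappa^2d/\epsilon)$ steps [Vempala and Wibisono, 2019]. This guarantee assumes real-valued iterates. The *lattice random walk* [Duffield et al., 2025; Mensch et al., 2026] uses instead

$$x_{t+1}=x_t+\eta\,\mathrm S\!\left(-\tfrac\eta2 v_t\right), \tag{2}$$

where $v_t$ estimates the gradient and $\mathrm S(a)$ is a vector of independent signs with mean $a$, clipped if necessary. One bit per coordinate carries both the drift and the noise.

The cost of this simplification has been unclear. The walk is weakly consistent with the Langevin diffusion, but to our knowledge no mixing bound with explicit dependence on the dimension is available. The usual KL analysis does not apply, since a sign step is singular with respect to a Gaussian step. For the related method of rounding Langevin iterates to a grid of spacing $\eta$, the bound of Zhang, Wilson and De Sa [2022] has a floor of order $\sqrt\eta$, even for strongly log-concave targets. We therefore ask: *How fine must the grid be for gradient-based sampling, and can one-bit updates work at that precision while keeping the Langevin rate?*

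We answer both questions for smooth targets under an LSI. Our contributions are as follows.

- **Convergence.** With exact gradients, the walk has KL error $\mathcal O(\eta^2L^2d/\alpha)$ after $\tilde{\mathcal O}(1/(\alpha\eta^2))$ steps. Gradient noise with fourth moment $\sigma^4$ adds $\mathcal O(\eta^2\sigma^4/\alpha)$.
- **Optimality.** Every sampler that only queries gradients on $\eta\mathbb Z^d$ has worst-case KL error $\Omega(\min\{1,\eta^2L^2d/\alpha\})$, whatever its running time. The coarsest grid that permits a small error $\epsilon$ thus has spacing $\Theta(\sqrt{\alpha\epsilon/d}/L)$.
- **Finite sums and distributed data.** With variance reduction, the walk improves on the gradient complexity that Kinoshita and Suzuki [2022] proved for full-precision variance-reduced Langevin dynamics. With heterogeneous nodes, one-bit communication adds no term to the error bound.

**Table 1.** Guarantees for samplers on a grid of spacing $\eta$. The first row shows only the dependence on $\eta$.

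| Result | Update | Setting | Guarantee |
|---|---|---|---|
| Zhang, Wilson and De Sa [2022] | rounded Langevin step | strongly log-concave | $W_2$ floor $\mathcal O(\sqrt\eta)$ |
| Duffield et al. [2025] | one bit | general diffusions | weak order one |
| Mensch et al. [2026] | one bit | stochastic gradients | asymptotic correctness |
| **Theorem 1** | one bit | LSI, stochastic gradients | $W_2=\mathcal O(\kappa\eta\sqrt d+\eta\sigma^2/\alpha)$ |
| **Theorem 3** | arbitrary | LSI, exact gradients, small $\eta$ | $W_2=\Omega(\kappa\eta\sqrt d)$ |

## 2 Related work

### 2.1 Sign-based and low-precision samplers

Duffield et al. [2025] proposed lattice random walks as a discretization of stochastic differential equations. Mensch et al. [2026] added stochastic gradients and observed that their noise affects only the off-diagonal part of the step covariance. Gradient-dependent signs also underlie the Barker proposal [Livingstone and Zanella, 2022]. Cheng, Bartlett and Jordan [2019] analyze Langevin-like recursions with non-Gaussian noise, under stronger assumptions and with higher powers of $d$.

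Classical grid walks [Applegate and Kannan, 1991] use function values in a Metropolis filter, so our lower bound does not apply to them. Full-precision samplers with a rejection step can achieve better dependence on $d$ and $\epsilon$ than unadjusted Langevin dynamics [Altschuler and Chewi, 2024]. We do not claim to improve on their query counts.

Our analysis compares the walk with a two-block Gibbs sampler. Related ideas appear in the analysis of the proximal sampler [Chen et al., 2022], in block factorization of entropy [Caputo and Parisi, 2021], and in localization schemes [Chen and Eldan, 2022]. The main new ingredient is Lemma 1, which transfers a continuous LSI to simultaneous sign moves without losing a factor of the dimension.

### 2.2 Stochastic gradients, variance reduction and compression

Das, Nagaraj and Raj [2023] showed that Gaussian noise masks centered gradient noise up to second order. Lemma 3 is an analogue for random signs. Our finite-sum estimator is that of SVRG [Johnson and Zhang, 2013], which Kinoshita and Suzuki [2022] analyzed for Langevin dynamics under an LSI.

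Compressed federated samplers [Vono et al., 2022; Karagulyan and Richtárik, 2023] add Gaussian noise separately, and their bounds depend on the compression error. In optimization, Jiang et al. [2024] apply unbiased signs at both the nodes and the server to obtain one-bit communication in each direction. Section 4 uses an equivalent form of that composition.

## 3 The proposed methods

We first treat general stochastic gradients, then finite sums, and then lower bounds. Throughout, $c$ and $C$ denote positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $\tilde{\mathcal O}$ hides logarithmic factors.

### 3.1 Sampling with stochastic signs

**Definition 1.** Let $\operatorname{clip}$ project each coordinate onto $[-1,1]$. For $a\in\mathbb R^d$, the random vector $\mathrm S(a)\in\{\pm1\}^d$ has independent coordinates and mean $\operatorname{clip}(a)$.

Algorithm 1 is the walk (2), followed by a uniform perturbation. The perturbation only serves to make the KL divergence to the continuous target finite.

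> **Algorithm 1: Lattice random walk**
>
> 1. **Input:** spacing $\eta$, number of steps $T$, initial point $x_0=0$.
> 2. For $t=0,\dots,T-1$, obtain an estimate $v_t$ and set $x_{t+1}=x_t+\eta s_t$, where $s_t=\mathrm S(-\eta v_t/2)$.
> 3. Return $x_T$ and $\hat x=x_T+u$, where $u$ is uniform on $[-\eta,\eta]^d$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (LSI and initialization).** For every probability density $\Phi$ with respect to $\mu$ such that $\sqrt\Phi$ is locally Lipschitz,

$$\mathrm{KL}(\Phi\mu\,\|\,\mu)\le\frac1{2\alpha}\int\frac{\|\nabla\Phi\|^2}{\Phi}\,d\mu .$$

Moreover, $f(0)-f_*\le\kappa d$, where $f_*=\inf f$ and $\kappa=L/\alpha$.

The initialization condition holds if the start is within distance $\sqrt{2d/\alpha}$ of a minimizer.

**Assumption 3 (Gradient noise).** Conditionally on the past, $\mathbb E v_t=\nabla f(x_t)$ and $\mathbb E\|v_t-\nabla f(x_t)\|^4\le\sigma^4$.

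We identify a random variable with its law inside $\mathrm{KL}$ and $W_2$, and write

$$V=L^2d+\sigma^4,\qquad \ell=\log\!\left(e+\frac1{\alpha\eta^2}\right).$$

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following holds. Under Assumptions 1–3, if*

$$\frac{C_0\,\ell}{\alpha\eta^2}\le T\le\frac{c_0}{\eta^4V}, \tag{3}$$

*then Algorithm 1 satisfies*

$$\mathrm{KL}(\hat x\,\|\,\mu)\le\frac{C\eta^2V}{\alpha},\qquad W_2(x_T,\mu)\le\frac{C\eta\sqrt V}{\alpha}.$$

**Remark.** The choice $T=\lceil C_0\ell/(\alpha\eta^2)\rceil$ satisfies (3) whenever $\eta^2V\ell/\alpha\le c$. For $\epsilon\in(0,1)$, take the largest such $\eta$ for which the KL bound is at most $\epsilon$. The number of steps is then

$$\tilde{\mathcal O}\!\left(\frac{\kappa^2d}{\epsilon}+\frac{\sigma^4}{\alpha^2\epsilon}\right).$$

No convexity, Lipschitz Hessian or large batch is needed. By data processing, the KL bound also holds between $x_T$ and an exact sample rounded to the lattice $2\eta\mathbb Z^d+T\eta\mathbf 1$, on which $x_T$ lies.

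### 3.2 Variance reduction for finite sums

Suppose now that $f=\frac1m\sum_{j=1}^mf_j$.

**Assumption 4 (Component smoothness).** Each $\nabla f_j$ is $L$-Lipschitz.

We keep an anchor $z$ together with its full gradient, and refresh it when the walk leaves a ball around $z$. This rule enforces Assumption 3 at every step.

> **Algorithm 2: Variance-reduced walk**
>
> 1. **Input:** $\eta$, $T$, batch size $B$. Set $r^2=B\sqrt d/L$ and $z=x_0=0$, and compute $\nabla f(z)$.
> 2. For $t=0,\dots,T-1$:
>    - If $\|x_t-z\|>r$, set $z=x_t$ and compute $\nabla f(z)$.
>    - Draw $j_1,\dots,j_B$ independently and uniformly from $\{1,\dots,m\}$.
>    - Set $v_t=\nabla f(z)+\frac1B\sum_{k=1}^B\big(\nabla f_{j_k}(x_t)-\nabla f_{j_k}(z)\big)$ and apply (2).
> 3. Return $x_T$ and $\hat x$ as in Algorithm 1.

**Theorem 2.** *Under Assumptions 1, 2 and 4, Algorithm 2 satisfies Theorem 1 with $V=49L^2d$. For every $\epsilon\in(0,1)$, suitable $\eta,T,B$ give $\mathrm{KL}(\hat x\|\mu)\le\epsilon$ with an expected number of component gradients at most*

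$$\tilde{\mathcal O}\!\left(m+\frac{\kappa^2d}{\epsilon}+\frac{\kappa^{3/2}d^{3/4}m^{1/2}}{\epsilon^{1/2}}+\frac{\kappa^{4/3}d^{1/2}m^{2/3}}{\epsilon^{1/3}}\right).$$

**Remark.** Kinoshita and Suzuki [2022] obtain $\tilde{\mathcal O}(\kappa^2(m+d\sqrt m/\epsilon))$ with Gaussian updates. Our bound is never larger, up to logarithms, because its last term is at most $m^{1/3}(\kappa^2d\sqrt m/\epsilon)^{2/3}$. For small $\epsilon$ it is smaller by a factor of $\sqrt m$.

### 3.3 Optimality

A *grid sampler* is any randomized algorithm that accesses $f$ only through exact gradients at points of $\eta\mathbb Z^d$. Its number of queries, memory and internal precision are unrestricted, and it may output any point of $\mathbb R^d$.

**Theorem 3.** *Let $\kappa\ge4$.*

*(a) For every grid sampler with output $\hat x$, some $f$ satisfying Assumptions 1 and 2 has*

$$\mathrm{KL}(\hat x\,\|\,\mu)\ge c\min\left\{1,\frac{\eta^2L^2d}{\alpha}\right\},\qquad W_2(\hat x,\mu)\ge c\min\left\{\frac1{\sqrt\alpha},\ \kappa\eta\sqrt d\right\}.$$

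*(b) Let $\epsilon$ be at most a sufficiently small universal constant. If Algorithm 1, with exact gradients and fixed $\eta,T$, has KL error at most $\epsilon$ for every such $f$, then $T\ge c\kappa^2d/\epsilon$.*

**Remark.** For $\sigma=0$, part (a) matches Theorem 1 in each of $\eta,d,L,\alpha$, with no logarithmic gap, throughout the range where (3) can hold. In that range, the worst-case error of one-bit updates is already forced by the grid on which gradients are evaluated.

## 4 One-bit sampling with distributed data

Let $f=\frac1n\sum_{j=1}^nf_j$, where node $j$ can compute stochastic gradients $v_t^j$ of $f_j$. The local functions may differ.

**Assumption 5 (Local gradients).** Conditionally on the past, the $v_t^j$ are independent, $\mathbb Ev_t^j=\nabla f_j(x_t)$, and $\mathbb E\|v_t^j-\nabla f_j(x_t)\|^4\le\sigma^4$. Also, $\|v_t^j-\nabla f(x_t)\|_\infty\le H$ almost surely.

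An unbiased sign of the average of $n$ votes has the same law as one uniformly chosen vote. It therefore suffices to request each coordinate from one node.

> **Algorithm 3: Distributed walk**
>
> In each round $t=0,\dots,T-1$:
>
> 1. Using shared randomness, assign each coordinate $i$ independently to a uniform node $j(i)$.
> 2. Node $j(i)$ uploads the bit $s_{t,i}=[\mathrm S(-\eta v_t^{j(i)}/2)]_i$.
> 3. The server broadcasts $s_t$, and all nodes set $x_{t+1}=x_t+\eta s_t$.
>
> Initialization and output are as in Algorithm 1.

**Theorem 4.** *Under Assumptions 1, 2 and 5, if $\eta H\le1$, then Algorithm 3 satisfies Theorem 1 with $V=L^2d+3\sigma^4/n^2$. It attains KL error $\epsilon\in(0,1)$ in*

$$\tilde{\mathcal O}\!\left(\frac{\kappa^2d}{\epsilon}+\frac{\sigma^4}{n^2\alpha^2\epsilon}+\frac{H^2}{\alpha}\right)$$

*rounds. Each round uses $d$ uploaded bits in total and one broadcast of $d$ bits.*

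**Remark.** Heterogeneity does not multiply $1/\epsilon$. The randomness of quantization and of node selection becomes part of the noise that the sampler needs anyway.

## 5 Conclusion

We determined the grid precision needed for gradient-based sampling from smooth log-Sobolev targets. The lattice random walk attains this precision and keeps the $\tilde{\mathcal O}(\kappa^2d/\epsilon)$ step bound of unadjusted Langevin dynamics. The same analysis handles stochastic gradients, finite sums and distributed data. We do not claim that the $\sigma^4$ term or the finite-sum complexity is optimal. Our guarantee covers the time window (3), and extending it to all later times remains open.

## A Proof of Theorem 1

We use the following standard facts.

- **(F1)** The LSI implies $\operatorname{Cov}_\mu\preceq I/\alpha$ and $W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu)$. It is preserved under products. Adding a function of oscillation $o$ to the potential leaves an LSI with constant $\alpha e^{-o}$ [Bakry et al., 2014].
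- **(F2)** Smoothness implies $\|\nabla f\|^2\le2L(f-f_*)$ and $\mathbb E_\mu\|\nabla f\|^2\le Ld$ [Vempala and Wibisono, 2019]. Since $d=\mathbb E_\mu\langle x-\mathbb E_\mu x,\nabla f(x)\rangle$, Cauchy–Schwarz and (F1) give $\alpha\le L$.
- **(F3)** Let $u$ have independent coordinates in intervals of length $a$, and let $g$ be convex and $A$-Lipschitz on their product. Then $\log\mathbb Ee^{\lambda(g(u)-\mathbb Eg(u))}\le C\lambda^2a^2A^2$ for $\lambda\ge0$ [Boucheron et al., 2013, Theorem 6.10 and its proof].

Write

$$b(x)=\eta\nabla f(x),\qquad G(x)=\|b(x)\|,\qquad G_t=G(x_t),\qquad \zeta=L\eta^2\sqrt d .$$

We will take $C_0\ge1$ and $c_0\le1/4$. Condition (3) then gives

$$T\eta^4V\le c_0,\qquad L\eta^2d\,\ell\le\frac{\eta^2V\ell}{\alpha}\le c_0,\qquad \alpha\eta^2\le L\eta^2\le\zeta\le\tfrac12,\qquad \eta\sigma\le1. \tag{4}$$

The proof uses the law of $s_t$ only when $G_t\le1$. At other steps it uses only $s_t\in\{\pm1\}^d$. This will matter for Theorem 4.

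### A.1 A reference measure on pairs

The iterate $x_t$ lies in $\Lambda_t=2\eta\mathbb Z^d+t\eta\mathbf 1$. Consider pairs $(x,x')\in\Lambda_t\times\Lambda_{t+1}$ with $x'-x\in\{\pm\eta\}^d$. Taking the midpoint is a bijection from these pairs to $\mathcal E=\eta(\mathbb Z+\frac12)^d$, and we identify a pair with its midpoint $e$. Define

$$\omega(u)=\cos^2\!\left(\frac{\pi u}{2\eta}\right)\mathbb 1\{|u|\le\eta\},\qquad K(e\mid y)=\prod_{i=1}^d\omega(y_i-e_i),\qquad M(e)=\int K(e\mid y)\,\mu(y)\,dy .$$

Since $\cos^2+\sin^2=1$, the kernel $K(\cdot\mid y)$ is a product probability measure on $\mathcal E$, with at most two possible values per coordinate. Thus $M$ is a probability measure on pairs.

Let $\mu_t$ be the marginal of $M$ on $\Lambda_t$. Then

$$\mu_t(x)=(2\eta)^d\,\mathbb E\,\mu(x+w), \tag{5}$$

where the coordinates of $w$ are independent with density $[\omega(\cdot-\eta/2)+\omega(\cdot+\eta/2)]/(2\eta)$. This density is symmetric and supported on $[-3\eta/2,3\eta/2]$.

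For a finitely supported law $\gamma$ of $e=(x,x')$, define the forward and backward divergences

$$N(\gamma)=\mathbb E\,\mathrm{KL}\big(\gamma(\cdot\mid x)\,\|\,M(\cdot\mid x)\big),\qquad R(\gamma)=\mathbb E\,\mathrm{KL}\big(\gamma(\cdot\mid x')\,\|\,M(\cdot\mid x')\big).$$

Let $\gamma_t$ be the law of $(x_t,x_{t+1})$, which has finite support. Put $N_t=N(\gamma_t)$, $R_t=R(\gamma_t)$ and $D_t=\mathrm{KL}(x_t\|\mu_t)$. Applying the chain rule in both orders gives

$$\mathrm{KL}(\gamma_t\|M)=D_t+N_t=D_{t+1}+R_t. \tag{6}$$

We show that $N_t+R_t$ controls the divergence, and then that $N_t$ is small.

### A.2 Transferring the log-Sobolev inequality

**Lemma 1.** *There is a universal $C_1\ge1$ such that, if $\zeta\le1/2$, every finitely supported $\gamma$ satisfies*

$$\alpha\eta^2\,\mathrm{KL}(\gamma\|M)+\mathbb E\|\operatorname{clip}b(x)\|_4^4\le C_1\Big(N(\gamma)+R(\gamma)+\zeta^2+\mathbb E\big[G(x)^2\mathbb 1\{G(x)>1\}\big]\Big).$$

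**Proof.** Let $\psi=\gamma/M$. Consider two joint laws of $(e,y)$:

$$\bar M(e,y)=K(e\mid y)\mu(y),\qquad \Gamma(e,y)=\psi(e)\bar M(e,y).$$

They have the same conditional law of $y$ given $e$. Expectations below are under $\Gamma$.

The $y$-marginal of $\Gamma$ is $\Phi\mu$, where $\Phi(y)=\sum_e\psi(e)K(e\mid y)$. The function $\sqrt\Phi$ is Lipschitz and compactly supported, because it is the Euclidean norm of finitely many such functions. Let $q_y=\Gamma(\cdot\mid y)$. The chain rule gives

$$\mathrm{KL}(\gamma\|M)=\mathrm{KL}(\Phi\mu\|\mu)+J,\qquad J=\mathbb E\,\mathrm{KL}\big(q_y\,\|\,K(\cdot\mid y)\big). \tag{7}$$

Also, $\|y-x\|_\infty\le3\eta/2$ almost surely, so

$$\|b(y)-b(x)\|\le3\zeta/2\le1. \tag{8}$$

*Step 1: $J\le N(\gamma)+R(\gamma)$.* For almost every $y$, each $e_i$ has two possible values. They are midpoints of adjacent intervals of $\eta\mathbb Z$, which share an endpoint. Let $P$ be the set of coordinates for which the shared endpoint is $x_i$, and $P'$ the set for which it is $x_i'$. These sets depend only on $y$. Given $y$, knowing $x$ is equivalent to knowing $e_{P'}$, and knowing $x'$ is equivalent to knowing $e_P$.

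The reference law is a product, $K(\cdot\mid y)=K_P\otimes K_{P'}$. Apply the chain rule, and then convexity to the marginal term:

$$\mathrm{KL}(q_y\|K(\cdot\mid y))\le\mathbb E_{q_y}\mathrm{KL}\big(q_y(e_P\mid e_{P'})\|K_P\big)+\mathbb E_{q_y}\mathrm{KL}\big(q_y(e_{P'}\mid e_P)\|K_{P'}\big).$$

Averaged over $y$, the first term is the conditional divergence between $\Gamma$ and $\bar M$ of $e$ given $(x,y)$. By the chain rule, it is at most the conditional divergence of $(e,y)$ given $x$. The latter equals $N(\gamma)$, since the two laws of $y$ given $e$ agree. In the same way, the second term averages to at most $R(\gamma)$.

*Step 2: Fisher information.* Let $\mathcal I=\int\|\nabla\Phi\|^2\Phi^{-1}d\mu$. We claim that

$$\eta^2\mathcal I\le CJ+C\,\mathbb E\big[G(x)^2\mathbb 1\{G(x)>1\}\big]. \tag{9}$$

Let $J_i(y)$ be the divergence between the $i$-th marginals of $q_y$ and $K(\cdot\mid y)$. As the reference is a product, $\sum_i\mathbb EJ_i(y)\le J$.

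Fix $i$ and the other coordinates of $y$. Let $y_i$ range over a segment $[e^-,e^-+\eta]$ between consecutive midpoints, and put $\theta=\pi(y_i-e^-)/(2\eta)$. On this segment,

$$\Phi=A\cos^2\theta+A'\sin^2\theta$$

for constants $A,A'\ge0$. Set $\Delta=(\sqrt A-\sqrt{A'})^2$. Cauchy–Schwarz gives $(\sqrt A+\sqrt{A'})^2\sin^2\theta\cos^2\theta\le\Phi$, and hence

$$\eta^2\frac{(\partial_i\Phi)^2}{\Phi}=\pi^2\frac{(A-A')^2\sin^2\theta\cos^2\theta}{\Phi}\le\pi^2\Delta. \tag{10}$$

The two marginals defining $J_i$ are $(A\cos^2\theta,A'\sin^2\theta)/\Phi$ and $(\cos^2\theta,\sin^2\theta)$. The inequality $\mathrm{KL}(p\|q)\ge1-(\sum\sqrt{pq})^2$ therefore yields

$$\Phi J_i\ge\Delta\sin^2\theta\cos^2\theta. \tag{11}$$

Let $\lambda$ be the maximum of $|b_i|$ on the segment. The integrals in the two cases below are over this segment.

If $\lambda\le3$, then $\mu$ varies by a factor of at most $e^3$ on the segment. The average of $\sin^2\theta\cos^2\theta$ is $1/8$, so (11) gives

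$$\int\Delta\,\mu\le8e^3\int J_i\,\Phi\mu.$$

If $\lambda>3$, rescale the segment to $[0,1]$, on which $\log\mu$ is $\lambda$-Lipschitz. The mass of $[0,\frac1{2\lambda}]$ is at most $e^{1/2}$ times that of $[\frac1{2\lambda},\frac1\lambda]$. Thus $[\frac1{2\lambda},1]$ carries at least a third of the mass, and $\sin^2\theta\ge1/(4\lambda^2)$ there. It follows that $\int\mu\le12\lambda^2\int\mu\sin^2\theta$, and the same holds for $\cos^2\theta$ by symmetry.

Since $L\eta^2\le1$, every point of such a segment has $|b_i|\ge\lambda-1>2$, and so $\lambda\le\frac32|b_i|$. Using $\Delta\le A+A'$, we get

$$\int\Delta\,\mu\le12\lambda^2\int\Phi\mu\le27\int b_i^2\,\mathbb 1\{|b_i|>2\}\,\Phi\mu .$$

Combine both cases with (10), sum over segments, integrate the other coordinates, and sum over $i$. This gives

$$\eta^2\mathcal I\le CJ+C\,\mathbb E\big[G(y)^2\mathbb 1\{G(y)>2\}\big].$$

By (8), $G(y)>2$ implies $G(x)>1$ and $G(y)\le2G(x)$. This proves (9).

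*Step 3: the fourth moment.* Put $g_i(y)=\operatorname{clip}b_i(y)$ and $X=\mathbb E\sum_ig_i(y)^4$. Integration by parts against the compactly supported Lipschitz density $\Phi\mu$ gives

$$\mathbb E[b_ig_i^3]=\eta\,\mathbb E[g_i^3\,\partial_i\log\Phi]+\eta\,\mathbb E[\partial_i(g_i^3)].$$

We have $b_ig_i^3\ge g_i^4\ge g_i^6$, and $\eta|\partial_i(g_i^3)|\le3L\eta^2g_i^2$ almost everywhere. Summing over $i$ and applying Cauchy–Schwarz gives $X\le(\eta\sqrt{\mathcal I}+3\zeta)\sqrt X$. Together with (8), this implies

$$\mathbb E\|\operatorname{clip}b(x)\|_4^4\le8X+C\zeta^4\le C(\eta^2\mathcal I+\zeta^2). \tag{12}$$

Finally, (7), the LSI and $\alpha\eta^2\le1$ give $\alpha\eta^2\mathrm{KL}(\gamma\|M)\le\eta^2\mathcal I/2+J$. Add (12), and then apply (9) and Step 1. ∎

### A.3 The forward divergence

Let $M_x$ be the law of $s=(x'-x)/\eta$ under $M(\cdot\mid x)$. Let $Q_x$ be the product law on $\{\pm1\}^d$ with mean $-\tanh(b(x)/2)$, taken coordinatewise.

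**Lemma 2.** *Every law $P$ on $\{\pm1\}^d$ satisfies $\mathrm{KL}(P\|M_x)\le2\,\mathrm{KL}(P\|Q_x)+C\zeta^2$.*

**Proof.** Write $f(x+u)=f(x)+\langle\nabla f(x),u\rangle+h(u)$. Let $(s,u)$ have density proportional to

$$\prod_i\omega(u_i-\eta s_i/2)\,e^{-u_i\partial_if(x)} .$$

The pairs $(s_i,u_i)$ are independent, and $|u_i|\le3\eta/2$. Substituting $u_i=\eta s_i/2+u_i'$ shows that $\Pr(s_i)\propto e^{-b_i(x)s_i/2}$, so $s\sim Q_x$. By the definition of $M$,

$$\frac{M_x(s)}{Q_x(s)}=\frac{\mathbb E[e^{-h(u)}\mid s]}{\mathbb Ee^{-h(u)}}.$$

Both functions $\pm h(u)+\frac L2\|u\|^2$ are convex and $3L\eta\sqrt d$-Lipschitz on $[-3\eta/2,3\eta/2]^d$, so (F3) applies to them. The function $-\frac L2\|u\|^2$ is a sum of $d$ independent terms of range $\mathcal O(L\eta^2)$, so Hoeffding's lemma applies to it. Combining the two by Cauchy–Schwarz gives $\mathbb Ee^{\pm(h-\mathbb Eh)}\le e^{C\zeta^2}$. By Jensen's inequality,

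$$\mathbb E_{Q_x}\frac{Q_x}{M_x}\le\mathbb Ee^{-h}\,\mathbb Ee^{h}\le e^{C\zeta^2}.$$

The Donsker–Varadhan inequality now gives $\mathbb E_P\log(Q_x/M_x)\le\mathrm{KL}(P\|Q_x)+C\zeta^2$. Adding $\mathrm{KL}(P\|Q_x)$ to both sides proves the lemma. ∎

**Lemma 3.** *Suppose $G(x)\le1$, $\mathbb Ev=\nabla f(x)$ and $\mathbb E\|v-\nabla f(x)\|^4\le\sigma^4$. The law $P$ of $\mathrm S(-\eta v/2)$ satisfies*

$$\mathrm{KL}(P\|Q_x)\le C\big(\eta^4\sigma^4+\|b(x)\|_6^6\big).$$

**Proof.** Put

$$a=-b(x)/2,\qquad \bar a=\tanh a,\qquad \delta=-\eta(v-\nabla f(x))/2,\qquad \beta=\eta\sigma/2.$$

Then $\mathbb E\delta=0$, $\mathbb E\|\delta\|^4\le\beta^4$ and $\|a\|\le\frac12$. Since $|u-\tanh u|\le|u|^3/3$, we have $\|a-\bar a\|\le\frac13\|a\|_6^3\le\frac1{24}$.

Given $v$, the signs have the product law $P_z$ with mean $\bar a+z$, where $z=\operatorname{clip}(a+\delta)-\bar a$. A coordinatewise calculation gives

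$$\sum_s\frac{P_z(s)P_{z'}(s)}{Q_x(s)}=\prod_i\left(1+\frac{z_iz_i'}{1-\bar a_i^2}\right). \tag{13}$$

In particular, $\mathrm{KL}(P_z\|Q_x)\le\log(1+\chi^2(P_z\|Q_x))\le\frac43\|z\|^2$.

Let $\mathcal G=\{\|\delta\|\le\frac12\}$, and let $P_{\mathcal G}$ be the law of the signs given $\mathcal G$. Outside $\mathcal G$, we have $\|z\|^2\le4\|\delta\|^2\le16\|\delta\|^4$. By convexity,

$$\mathrm{KL}(P\|Q_x)\le\Pr(\mathcal G)\,\mathrm{KL}(P_{\mathcal G}\|Q_x)+C\beta^4 .$$

On $\mathcal G$ there is no clipping, so $z=\delta+a-\bar a$ and $\|z\|\le\frac{13}{24}$. The first term is therefore at most $1$. If $\Pr(\mathcal G)<\frac12$, then $\beta^4\ge\frac1{32}$ and the lemma follows.

Suppose that $\Pr(\mathcal G)\ge\frac12$. Because $\delta$ is centered,

$$\|\mathbb E[\delta\mid\mathcal G]\|\le2\,\mathbb E\big[\|\delta\|\mathbb 1_{\mathcal G^c}\big]\le4\beta^2,\qquad \mathbb E[\|\delta\|^2\mid\mathcal G]\le2\beta^2 .$$

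Take independent $z,z'$ from the conditional law given $\mathcal G$, and set $Y=\sum_iz_iz_i'/(1-\bar a_i^2)$. Then $|Y|\le1$, and the factors in (13) are nonnegative. Hence

$$\chi^2(P_{\mathcal G}\|Q_x)\le\mathbb Ee^Y-1\le\mathbb EY+\mathbb EY^2\le\tfrac43\|\mathbb E[z\mid\mathcal G]\|^2+\tfrac{16}9\big(\mathbb E[\|z\|^2\mid\mathcal G]\big)^2 .$$

The right side is at most $C(\beta^4+\|a-\bar a\|^2)$, and $\mathrm{KL}\le\chi^2$ completes the proof. ∎

For a threshold $\tau\in(0,1]$, define

$$S_t=\mathbb E\|\operatorname{clip}b(x_t)\|_4^4,\qquad U_t=\mathbb E\big[(d+G_t^2)\mathbb 1\{G_t>\tau\}\big].$$

By convexity, conditioning on the whole past instead of on $x_t$ can only increase the divergence in $N_t$. Apply Lemma 2 to the conditional law $P$ of $s_t$, and distinguish two cases.

- If $G_t\le\tau$, use Lemma 3 and $\|b\|_6^6\le\tau^2\|\operatorname{clip}b\|_4^4$.
- If $G_t>\tau$, use $\mathrm{KL}(P\|Q_{x_t})\le\max_s\log(1/Q_{x_t}(s))\le d+\|b(x_t)\|_1\le2d+G_t^2$.

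We obtain

$$N_t\le C_2\big(\eta^4V+\tau^2S_t+U_t\big), \tag{14}$$

where $C_2\ge1$ is universal and independent of $\tau$. We now fix $\tau^2=1/(2C_1C_2)$ and $C_0=4C_1$, and require $c_0\le\tau^2/8$.

### A.4 Large gradients are rare

Let $t_*=\min\{t:G_t>\tau\}$.

**Lemma 4.** *Under (3), $\Pr(t_*\le T)\le\exp(-\tau^2/(48\zeta))$, and $U_t\le C\zeta^2$ for all $t\le T$.*

**Proof.** Write $F_t=f(x_t)-f_*$ and $X_t=\langle b(x_t),s_t\rangle$. Let $\mathbb E_t$ denote expectation given the past. Smoothness gives

$$F_{t+1}\le F_t+X_t+L\eta^2d/2. \tag{15}$$

Suppose $t<t_*$, and use the notation of Lemma 3. Clipping changes coordinate $i$ of $a+\delta$ by at most $(|\delta_i|-\frac12)_+\le\delta_i^2/2$. Consequently,

$$\|\mathbb E_ts_t+b(x_t)/2\|\le\frac{\beta^2}2,\qquad \mathbb E_tX_t\le-\frac{G_t^2}2+\frac{G_t\beta^2}2\le-\frac{G_t^2}4+\frac{\beta^4}4. \tag{16}$$

The signs are independent given $v_t$, so $\mathbb E_tX_t^2\le G_t^2(1+\mathbb E_t\|a+\delta\|^2)\le3G_t^2$. Also $|X_t|\le\sqrt d$. With $\lambda=1/(12\sqrt d)$, it follows that

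$$\mathbb E_te^{\lambda X_t}\le1+\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2\le e^{\lambda\beta^4/4}.$$

Set $A=L\eta^2d/2+\beta^4/4$. By (15), the process $\exp(\lambda(F_t-tA))$, stopped at $t_*$, is a supermartingale.

By (F2), $F_{t_*}\ge\tau^2/(2L\eta^2)$ whenever $t_*$ is finite. By (4) and $F_0\le\kappa d$,

$$L\eta^2(F_0+TA)\le\eta^2V/\alpha+T\eta^4V\le2c_0\le\tau^2/4 .$$

Markov's inequality at time $t_*\wedge T$ now gives

$$\Pr(t_*\le T)\le\exp\!\left(-\frac{\lambda\tau^2}{4L\eta^2}\right)=\exp\!\left(-\frac{\tau^2}{48\zeta}\right).$$

Every step has length $\eta\sqrt d$, so $G_t\le G_0+t\zeta$. Since $G_0\le1$ and $T\zeta^2\le1$, this is at most $2/\zeta$. Moreover, $d\zeta^2=(L\eta^2d)^2\le1$. Thus $U_t\le5\zeta^{-2}e^{-\tau^2/(48\zeta)}\le C\zeta^2$. ∎

### A.5 Completing the proof

By (6), $N_t+R_t=D_t-D_{t+1}+2N_t$ and $\mathrm{KL}(\gamma_t\|M)\ge D_{t+1}$. Lemma 1, inequality (14) and Lemma 4 therefore give

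$$\alpha\eta^2D_{t+1}+S_t\le C_1(D_t-D_{t+1})+2C_1C_2\tau^2S_t+C\eta^4V .$$

The terms in $S_t$ cancel by the choice of $\tau$. Iterating and using (3),

$$D_T\le\left(1+\frac{\alpha\eta^2}{C_1}\right)^{-T}D_0+\frac{C\eta^2V}{\alpha}\le e^{-2\ell}D_0+\frac{C\eta^2V}{\alpha}. \tag{17}$$

*Initial divergence.* The differential entropy of $\mu$ is $\mathbb E_\mu f+\log Z$. By (F1) and the maximum-entropy property of Gaussians, it is at most $\frac d2\log(2\pi e/\alpha)$. Hence $f_*+\log Z\le\frac d2\log(2\pi e/\alpha)$. Jensen's inequality in (5) and smoothness give

$$D_0=-\log\mu_0(0)\le f(0)-f_*+\frac98L\eta^2d+\frac d2\log\frac{\pi e}{2\alpha\eta^2}\le C\kappa d\ell\le\frac C{\alpha\eta^2},$$

where the last step uses (4). Since $e^{-2\ell}\le(\alpha\eta^2)^2$ and $V\ge\alpha^2$, inequality (17) yields $D_T\le C\eta^2V/\alpha$.

*The continuous output.* The cubes $x+[-\eta,\eta]^d$, $x\in\Lambda_T$, tile $\mathbb R^d$. Thus $\hat D=\mathrm{KL}(\hat x\|\mu)$ is finite and satisfies

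$$\hat D=D_T+\mathbb E\left[\log\frac{Z\mu_T(x_T)}{(2\eta)^d}+f(x_T+u)\right].$$

By (5), smoothness and Hoeffding's lemma, the logarithm is at most $-f(x_T)+\frac98(G_T^2+L\eta^2d)$. Also, $\mathbb E_uf(x_T+u)\le f(x_T)+L\eta^2d/6$. Therefore

$$\hat D\le D_T+C(\mathbb EG_T^2+L\eta^2d). \tag{18}$$

An optimal coupling of $\hat x$ with $\mu$, together with (F1) and (F2), gives $\mathbb E\|\nabla f(\hat x)\|^2\le2Ld+4L^2\hat D/\alpha$. It follows that

$$\mathbb EG_T^2\le2\zeta^2+4L\eta^2d+\frac{8\eta^2L^2}{\alpha}\hat D .$$

By (4), $\eta^2L^2/\alpha\le c_0$. For small enough $c_0$, the last term can be absorbed into the left side of (18). Since $\zeta^2\le L\eta^2d\le\eta^2V/\alpha$, we conclude that $\hat D\le C\eta^2V/\alpha$. Finally,

$$W_2(x_T,\mu)\le\eta\sqrt d+\sqrt{2\hat D/\alpha}\le C\eta\sqrt V/\alpha .\qquad∎$$

## B Proof of Theorem 2

For independent centered vectors $\xi_1,\dots,\xi_B$, expanding the fourth power gives

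$$\mathbb E\Big\|\frac1B\sum_k\xi_k\Big\|^4\le\frac3{B^2}\max_k\mathbb E\|\xi_k\|^4. \tag{19}$$

The error $v_t-\nabla f(x_t)$ is such an average, with $\|\xi_k\|\le2Lr$. Hence Assumption 3 holds with $\sigma^4=48L^4r^4/B^2=48L^2d$. This proves the first claim.

Choose $\eta$ and $T=\lceil C_0\ell/(\alpha\eta^2)\rceil$ as in the remark after Theorem 1. It remains to count the refreshes of the anchor.

Let $T'=T\wedge t_*$. Summing (15) and (16) up to $T'$ gives

$$\mathbb E\sum_{t<T'}G_t^2\le4F_0+T(2L\eta^2d+\beta^4)\le C\kappa d\ell,$$

where we used $\beta^4=3\zeta^2\le3L\eta^2d$. By (16), we also have $\mathbb E\sum_{t<T'}\|\mathbb E_ts_t\|^2\le C\kappa d\ell$.

Split each step into the drift $\eta\mathbb E_ts_t$ and the martingale increment $\eta(s_t-\mathbb E_ts_t)$. Between consecutive anchors, either the martingale moves by more than $r/2$ or the drift has total length greater than $r/2$.

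Refresh times are stopping times. The martingale displacements over the corresponding intervals, stopped at $T'$, are therefore orthogonal in $L^2$, and their squared norms have expected sum at most $T\eta^2d$. The expected number of refreshes is thus at most

$$\frac{4T\eta^2d}{r^2}+\frac{2\eta}r\Big(T\,\mathbb E\sum_{t<T'}\|\mathbb E_ts_t\|^2\Big)^{1/2}+T\Pr(t_*\le T)\le C\kappa\ell\left(\frac{\sqrt d}B+\frac{d^{1/4}}{\sqrt B}\right)+C .$$

The last term was bounded using $T\le\zeta^{-2}$ and Lemma 4.

Put $X=\kappa^2d/\epsilon$, so that $T=\tilde{\mathcal O}(X)$. The expected number of component gradients is

$$\tilde{\mathcal O}\!\left(m+BX+\frac{m\kappa\sqrt d}B+\frac{m\kappa d^{1/4}}{\sqrt B}\right).$$

Choosing $B=\big\lceil\max\{(m\kappa\sqrt d/X)^{1/2},\ (m\kappa d^{1/4}/X)^{2/3}\}\big\rceil$ gives the stated bound. ∎

## C Proof of Theorem 3

**Part (a).** We construct two targets with separated means whose gradients agree on the grid. Set

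$$\eta_0=\frac{\sqrt{\alpha/d}}L,\qquad p=\frac{\eta}{\lceil\eta/\eta_0\rceil},\qquad \lambda=\frac{Lp}{4\pi}.$$

Then $\eta\mathbb Z\subseteq p\mathbb Z$, $\frac12\min\{\eta,\eta_0\}\le p\le\eta_0$, and $Lp^2\le1$. Define

$$\varphi(u)=\alpha u^2+\lambda u-\frac{\lambda p}{2\pi}\sin\frac{2\pi u}p,\qquad f_\pm(x)=\sum_{i=1}^d\varphi(\pm x_i).$$

Both potentials satisfy the assumptions:

- We have $|\varphi''|\le2\alpha+L/2\le L$.
- Each one-dimensional factor is a Gaussian with LSI constant $2\alpha$, perturbed by a function of oscillation $Lp^2/(4\pi^2)<\log2$. By (F1), the product satisfies the LSI with constant $\alpha$.
- We have $f_\pm(0)-\inf f_\pm\le d\big(\frac{\lambda^2}{4\alpha}+\frac{\lambda p}{2\pi}\big)\le\kappa d$.

Since $\varphi'(u)=2\alpha u+\lambda(1-\cos(2\pi u/p))$, both gradients equal $2\alpha x$ on $p\mathbb Z^d$. A grid sampler therefore has the same output law for $f_+$ and $f_-$.

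Let $u$ have density proportional to $e^{-\varphi}$. Integration by parts and (F2) give

$$\left|\mathbb E\cos\frac{2\pi u}p\right|=\frac p{2\pi}\left|\mathbb E\left[\varphi'(u)\sin\frac{2\pi u}p\right]\right|\le\frac{p\sqrt L}{2\pi}\le\frac12 .$$

As $\mathbb E\varphi'(u)=0$, it follows that $\mathbb Eu\le-\lambda/(4\alpha)$. The two target means are thus opposite vectors of norm at least $\lambda\sqrt d/(4\alpha)$.

The $W_2$ distance dominates the distance between means. By the triangle inequality, one of the two targets satisfies

$$W_2(\hat x,\mu)\ge\frac{\lambda\sqrt d}{4\alpha}\ge\frac1{32\pi}\min\left\{\kappa\eta\sqrt d,\ \frac1{\sqrt\alpha}\right\}.$$

The KL bound follows from (F1).

**Part (b).** Algorithm 1 with exact gradients is a grid sampler. For small enough $\epsilon$, part (a) forces $\eta^2\le C\alpha\epsilon/(L^2d)$, and in particular $\alpha\eta^2\le1$.

Consider $f(x)=\frac\alpha2\|x-z\|^2$ with $z=\alpha^{-1/2}\mathbf 1$, which satisfies Assumptions 1 and 2. Suppose that $T\le1/(\alpha\eta^2)$. Since $\|x_t\|_\infty\le t\eta$,

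$$\|\eta\nabla f(x_t)/2\|_\infty\le(T\alpha\eta^2+\eta\sqrt\alpha)/2\le1,$$

so no clipping occurs. Hence $z-\mathbb E\hat x=(1-\alpha\eta^2/2)^Tz$, which has norm at least $\|z\|/2$. By (F1), the KL error is at least $d/8$, a contradiction when $\epsilon<1/8$. Therefore $T>1/(\alpha\eta^2)\ge c\kappa^2d/\epsilon$. ∎

## D Proof of Theorem 4

Suppose $G_t\le1$. Then $\|\eta v_t^j/2\|_\infty\le(1+\eta H)/2\le1$ for every $j$, so no node clips. Let $\bar v_t=\frac1n\sum_jv_t^j$.

Given the past and all the $v_t^j$, the coordinates of $s_t$ are independent with mean $-\eta\bar v_t/2$. Thus $s_t$ has exactly the law of $\mathrm S(-\eta\bar v_t/2)$. The estimator $\bar v_t$ is unbiased, and by (19) its fourth central moment is at most $3\sigma^4/n^2$.

Appendix A uses the law of $s_t$ only when $G_t\le1$, so it applies with $V=L^2d+3\sigma^4/n^2$. Take $\eta$ to be the smaller of $1/H$ and the value in the remark after Theorem 1. The condition $\eta^2V\ell/\alpha\le c$ is preserved, because $\eta^2\ell$ is increasing in $\eta$. The resulting number of rounds is

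$$T=\left\lceil\frac{C_0\ell}{\alpha\eta^2}\right\rceil=\tilde{\mathcal O}\!\left(\frac V{\alpha^2\epsilon}+\frac{H^2}\alpha\right).\qquad∎$$
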